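\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]

\newcommand{\lt}{\leftarrowtail}
\newcommand{\LFP}{\mathsf{LFP}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\ABBS}{\ensuremath{\mathrm{ABBS}}}
\newcommand{\ABBSU}{\ensuremath{\mathrm{ABBS}^{+}}}
\newcommand{\br}[1]{\llbracket #1\rrbracket}
\newcommand{\runin}[1]{\medskip\noindent\textit{#1}}

\title{Completeness for Argument-based Belief:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Shi, Smets and Vel\'azquez-Quesada that the system \ABBS{} is sound and strongly complete for grounded belief in topological argumentation models. The theorem is false as stated: the formula $\B p\to\B(p\wedge\B p)$ is valid but not derivable. We show that exactly one axiom schema is missing. Once $\B\varphi\wedge\B\psi\to\B(\varphi\wedge\B\psi)$ is added, soundness and strong completeness hold for the whole language and the original class of models. The proof is short and relies on no other modal completeness theorem. The same proof shows that the unamended system is strongly complete for formulas without nested belief operators, and this bound on modal depth cannot be raised.
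\end{abstract}

\section{Introduction}

Several logics of belief describe the reasons an agent has for her beliefs along with the beliefs themselves. In the evidence models of \cite{BP11}, these reasons are sets of possible worlds. In \cite{BBOS16} they generate a topology, whose opens stand for combined evidence. Shi, Smets and Vel\'azquez-Quesada \cite{SSV17} let conflicting opens attack one another, and use the grounded extension of abstract argumentation \cite{Dung95} to decide which of them the agent accepts. The resulting \emph{grounded beliefs} are pairwise consistent, but need not be closed under conjunction.

The main theorem of that paper \cite[Theorem 4.1]{SSV17} asserts that the system \ABBS{}, also known as EMND45, is sound and strongly complete for this semantics. Its proof has two steps. The first translates between topological argumentation models and \emph{uniform} neighborhood models, in which all worlds have the same neighborhoods. The second takes completeness for uniform neighborhood models from the literature.

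Our aim is a simpler proof, but the statement has to be repaired first. The second step is incorrect, and \emph{the theorem as printed is false}. We prove the following.
\begin{itemize}
\item \ABBS{} fails to derive the valid formula $\B p\to\B(p\wedge\B p)$.
\item With one more schema, $\B\varphi\wedge\B\psi\to\B(\varphi\wedge\B\psi)$, the theorem holds for the same language, the same models and arbitrary sets of premises.
\item Without that schema, it holds when no premise or conclusion contains nested belief operators.
\end{itemize}
The positive results come from a single construction. Its worlds are the propositional valuations, and its attack relation compares three ranks. The grounded extension is found by observing that accepted sets have no attackers, while every other set is attacked by its complement. Beyond propositional logic, we use only Lindenbaum's lemma and the existence of least fixed points.

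The closest earlier work is \cite{SSV17} itself, from which we keep the attack relation. The added schema adapts the \emph{pullout} axiom of evidence logic \cite{BFP14} to a language without a universal modality. Our family of accepted sets is modeled on the usual canonical neighborhoods for monotonic logics \cite{Chellas80}, and holding the modal formulas of one maximal consistent set fixed is a device familiar from S5. The framework of \cite{SSV17} was developed further in \cite{Shi18,SSV18,SSV23}. We know of no earlier correction of the theorem, but we have not consulted the full texts of these three works, and we compare proofs only with \cite{SSV17}.

\runin{Outline.} Section~\ref{sec:pre} fixes the semantics. Section~\ref{sec:real} shows how to obtain a prescribed grounded extension. Section~\ref{sec:logic} contains the counterexample and the completeness theorem. Section~\ref{sec:fail} locates the gap in the earlier argument and compares the proofs, and Section~\ref{sec:end} concludes. The auxiliary statements are proved in the Appendix.

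\section{Preliminaries}\label{sec:pre}

The definitions in this section are those of \cite{SSV17}. Throughout, $\Prop$ is a non-empty set of atoms, of any cardinality.

\begin{dfn}[Topological argumentation model]
A \emph{topological argumentation model}, or \emph{model} for short, is a tuple $\mathcal M=(X,E_0,\tau,\lt,V)$. Here $X$ is a non-empty set, $E_0$ is a family of non-empty subsets of $X$ with $X\in E_0$, $\tau$ is the topology generated by $E_0$, and $V:\Prop\to2^X$ is a valuation. The relation $t\lt s$, read ``$s$ attacks $t$'', is a binary relation on $\tau$ such that, for all $s,t,t'\in\tau$:
\begin{itemize}
\item[(A1)] $t\cap s=\emptyset$ if and only if $t\lt s$ or $s\lt t$;
\item[(A2)] if $t\lt s$ and $t'\subseteq t$, then $t'\lt s$;
\item[(A3)] if $t\neq\emptyset$, then $\emptyset\lt t$ and $t\not\lt\emptyset$.
\end{itemize}
\end{dfn}

\begin{dfn}[Defense and grounded extension]
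For $T\subseteq\tau$, put
\[ d(T):=\{t\in\tau\mid\text{every attacker of $t$ is attacked by some member of $T$}\}. \]
The \emph{grounded extension} $\LFP_\tau$ is the least fixed point of $d$.
\end{dfn}

This fixed point exists by the Knaster--Tarski theorem, since $d$ is a monotone map on the complete lattice $2^\tau$. We need two of its properties, both noted in \cite{SSV17}. The second expresses the conflict-freeness of grounded extensions \cite{Dung95}.

\begin{pro}\label{pro:basic}
In every model, $X\in\LFP_\tau$, and $f\cap g\neq\emptyset$ for all $f,g\in\LFP_\tau$.
\end{pro}

\section{Prescribing the Grounded Extension}\label{sec:real}

When all sets are open, every upward-closed family with these two properties is a grounded extension.

\begin{dfn}[Belief family]
A \emph{belief family} on a non-empty set $X$ is a family $G\subseteq2^X$ that contains $X$, is closed under supersets, and satisfies $f\cap g\neq\emptyset$ for all $f,g\in G$.
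\end{dfn}

In particular $\emptyset\notin G$. Given such a family, take $E_0=2^X\setminus\{\emptyset\}$, so that $\tau=2^X$, and define
\begin{equation}\label{eq:attack}
r(t):=\begin{cases}2&\text{if }t\in G,\\ 0&\text{if }t=\emptyset,\\ 1&\text{otherwise,}\end{cases}
\qquad\qquad
t\lt s\quad\text{iff}\quad t\cap s=\emptyset\ \text{ and }\ r(t)\leq r(s).
\end{equation}

\begin{pro}\label{pro:real}
For every belief family $G$ on $X$, the relation \eqref{eq:attack} on $\tau=2^X$ satisfies (A1)--(A3), and $\LFP_\tau=G$.
\end{pro}

\section{The Logic of Grounded Belief}\label{sec:logic}

\begin{dfn}[Language and semantics \cite{SSV17}]
The formulas of $\mathcal L$ are built from the atoms in $\Prop$ with $\neg$, $\wedge$ and the unary operator $\B$. In a model $\mathcal M$, their truth sets are given by $\br{p}=V(p)$, $\br{\neg\varphi}=X\setminus\br{\varphi}$, $\br{\varphi\wedge\psi}=\br{\varphi}\cap\br{\psi}$ and
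\[
\br{\B\varphi}=\begin{cases}X&\text{if }f\subseteq\br{\varphi}\text{ for some }f\in\LFP_\tau,\\ \emptyset&\text{otherwise.}\end{cases}
\]
We write $\Phi\models\varphi$ if, in every model, each world satisfying all of $\Phi$ satisfies $\varphi$.
\end{dfn}

The other connectives are abbreviations, and $\top$ is a fixed $\B$-free tautology. A formula is \emph{unnested} if it applies $\B$ only to $\B$-free formulas, that is, if its modal depth is at most one.

\runin{Axiom Systems.} Table~\ref{tbl} lists the system \ABBS{} of \cite{SSV17} and the schema U. We write \ABBSU{} for \ABBS{} extended with U. In either system, $\Phi\vdash\varphi$ means that $\bigwedge\Phi_0\to\varphi$ is a theorem for some finite $\Phi_0\subseteq\Phi$.

\begin{table}[ht]
\centering
\caption{The system \ABBS{} (upper part) and the additional schema}\label{tbl}
\smallskip
\begin{tabular}{r@{\;\;}l@{\qquad}r@{\;\;}l}
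\toprule
\multicolumn{4}{l}{All instances of propositional tautologies; modus ponens}\\
RE: & from $\varphi\leftrightarrow\psi$ infer $\B\varphi\leftrightarrow\B\psi$ & N: & $\B\top$\\
M: & $\B(\varphi\wedge\psi)\to\B\varphi\wedge\B\psi$ & D: & $\B\varphi\to\neg\B\neg\varphi$\\
4: & $\B\varphi\to\B\B\varphi$ & 5: & $\neg\B\varphi\to\B\neg\B\varphi$\\
\midrule
U: & $\B\varphi\wedge\B\psi\to\B(\varphi\wedge\B\psi)$ & &\\
\bottomrule
\end{tabular}
\end{table}

Both systems are closed under the rule RM: from $\varphi\to\psi$ infer $\B\varphi\to\B\psi$. To see this, apply RE to $\varphi\leftrightarrow(\varphi\wedge\psi)$ and use M.

\begin{pro}\label{pro:sound}
In both \ABBS{} and \ABBSU{}, $\Phi\vdash\varphi$ implies $\Phi\models\varphi$.
\end{pro}

\runin{The Missing Axiom.} According to \cite[Theorem 4.1]{SSV17}, the converse holds for \ABBS{}, for all $\Phi\subseteq\mathcal L$ and $\varphi\in\mathcal L$. It fails already for $\Phi=\emptyset$, so the failure does not depend on how derivations from premises are defined.

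\begin{theorem}\label{thm:false}
For any atom $p$, the formula $\B p\to\B(p\wedge\B p)$ is valid in all topological argumentation models but is not a theorem of \ABBS{}.
\end{theorem}

\begin{proof}
If $\B p$ holds at a world, then $\br{\B p}=X$, so $\br{p\wedge\B p}=\br{p}$ and $\B(p\wedge\B p)$ holds as well. This proves validity.

For underivability, evaluate formulas in the Boolean algebra $\{0,1\}^4$, interpreting $\B$ by
\[ b(x_1,x_2,x_3,x_4):=(m,m,x_4,x_4),\qquad\text{where $m$ is the majority value of }x_1,x_2,x_3. \]
The map $b$ is monotone and fixes $\mathbf 1=(1,1,1,1)$, so M and N always have value $\mathbf 1$. It also satisfies $b(\neg x)=\neg b(x)$ and $b(b(x))=b(x)$, and hence $b(\neg b(x))=\neg b(x)$. These three identities give D, 4 and 5 the value $\mathbf 1$. Tautologies have value $\mathbf 1$, and modus ponens and RE preserve it. Thus all theorems of \ABBS{} have value $\mathbf 1$, whatever the values of the atoms.

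Give $p$ the value $(1,0,1,0)$. Then $\B p$ has value $(1,1,0,0)$, whereas $\B(p\wedge\B p)$ has value $b(1,0,0,0)=(0,0,0,0)$. So the implication does not have value $\mathbf 1$.
\end{proof}

\runin{Completeness.} Since U is valid, every complete system must derive it. Nothing more is needed.

\begin{theorem}\label{thm:main}
Let $\Phi\subseteq\mathcal L$ and $\varphi\in\mathcal L$.
\begin{enumerate}
\item[(a)] $\Phi\vdash_{\ABBSU}\varphi$ if and only if $\Phi\models\varphi$.
\item[(b)] If $\varphi$ and all members of $\Phi$ are unnested, then $\Phi\vdash_{\ABBS}\varphi$ if and only if $\Phi\models\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness is Proposition~\ref{pro:sound}. For completeness in (a), suppose $\Phi\nvdash_{\ABBSU}\varphi$. By Lindenbaum's lemma, $\Phi\cup\{\neg\varphi\}$ is contained in a maximal \ABBSU{}-consistent set $\Gamma$. It suffices to satisfy $\Gamma$ in a model.

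Let $X:=2^{\Prop}$ and $V(p):=\{x\in X\mid p\in x\}$. Assign to each formula $\alpha$ its intended truth set $|\alpha|\subseteq X$ by
\[
|p|:=V(p),\qquad|\neg\alpha|:=X\setminus|\alpha|,\qquad|\alpha\wedge\beta|:=|\alpha|\cap|\beta|,\qquad
|\B\alpha|:=\begin{cases}X&\text{if }\B\alpha\in\Gamma,\\ \emptyset&\text{otherwise.}\end{cases}
\]
The world $x_\Gamma:=\Gamma\cap\Prop$ lies in $|\alpha|$ if and only if $\alpha\in\Gamma$. This holds by definition for atoms and for formulas $\B\beta$, and it passes through $\neg$ and $\wedge$ because $\Gamma$ is maximal consistent. The schema U is needed only for the following lemma.

\begin{lem}\label{lem:mono}
If $\B\alpha\in\Gamma$ and $|\alpha|\subseteq|\beta|$, then $\B\beta\in\Gamma$.
\end{lem}

Now put
\[ G:=\{t\subseteq X\mid |\alpha|\subseteq t\text{ for some }\alpha\text{ with }\B\alpha\in\Gamma\}. \]
This family is closed under supersets, and it contains $X$ by N. If two of its members were disjoint, there would be $\B\alpha,\B\beta\in\Gamma$ with $|\alpha|\subseteq|\neg\beta|$. The lemma would then give $\B\neg\beta\in\Gamma$, contrary to D. So $G$ is a belief family, and Proposition~\ref{pro:real} provides a model on $X$ with valuation $V$ and $\LFP_\tau=G$.

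In this model $\br{\beta}=|\beta|$ for all $\beta$, by induction. The atomic and Boolean cases are immediate. In the modal case, each of $\br{\B\beta}$ and $|\B\beta|$ is $X$ or $\emptyset$, and
\[
\br{\B\beta}=X
\quad\text{iff}\quad
|\alpha|\subseteq|\beta|\text{ for some $\alpha$ with }\B\alpha\in\Gamma
\quad\text{iff}\quad
\B\beta\in\Gamma.
\]
The first equivalence uses $\LFP_\tau=G$ and the induction hypothesis. The second uses the lemma in one direction and the choice $\alpha=\beta$ in the other. Hence $x_\Gamma$ satisfies $\Gamma$, which proves (a).

For (b), take $\Gamma$ maximal \ABBS{}-consistent, and allow only $\B$-free $\alpha$ in the definition of $G$. Checking that $G$ is a belief family, and running the induction for unnested formulas, then requires the lemma only for $\B$-free $\alpha$ and $\beta$. For these, $|\alpha|\subseteq|\beta|$ says that $\alpha\to\beta$ is a tautology, so RM suffices. Thus $x_\Gamma$ satisfies every unnested member of $\Gamma$, and in particular $\Phi\cup\{\neg\varphi\}$.
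\end{proof}

The formula in Theorem~\ref{thm:false} has modal depth two, so the depth bound in (b) is optimal.

\section{Failure of Closure and Introspection}\label{sec:fail}

If beliefs were closed under conjunction, U would be redundant. From $\B\psi$, axiom 4 gives $\B\B\psi$, and this would combine with $\B\varphi$ to give $\B(\varphi\wedge\B\psi)$. Grounded belief lacks that closure in general. It retains the special case U because a belief formula has the same truth value at all worlds, and axioms 4 and 5 are too weak to express this.

This is where the argument of \cite{SSV17} breaks down. It refers to \cite{Chellas80} for the completeness of \ABBS{} with respect to uniform neighborhood models, but standard neighborhood semantics lets the neighborhoods vary from world to world. The map $b$ above comes from such a non-uniform model. Worlds 1 and 2 accept the sets containing at least two of $1,2,3$, while worlds 3 and 4 accept the sets containing $4$.

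Related logics express uniformity through a second modality. The logic of \cite[Section 2.5]{BFP14} has a universal modality $[A]$, the pullout axiom $[E]\varphi\wedge[A]\psi\leftrightarrow[E](\varphi\wedge[A]\psi)$, and uniformity axioms such as $[E]\psi\to[A][E]\psi$. Together these yield U for the evidence modality $[E]$. For the probabilistic belief of \cite{ER14}, U follows from $B\psi\to KB\psi$ and $K(\varphi\to\psi)\to(B\varphi\to B\psi)$, where $K$ is an S5 modality. Theorem~\ref{thm:main} shows that U is all one has to retain from such principles for grounded belief in $\mathcal L$.

\runin{Comparison of the Proofs.} The semantic step of \cite[Lemmas 4.1 and 4.2]{SSV17} has a correct conclusion, and our propositions prove it in full. The neighborhood families used there are exactly our belief families. Proposition~\ref{pro:real} turns each of them into a grounded extension, and by Proposition~\ref{pro:basic} the supersets of the members of any grounded extension form a belief family. In both directions the believed sets stay the same, and so do the truth sets of all formulas.

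The relation \eqref{eq:attack} coincides with the one used there. We have written it as a comparison of ranks, in the manner of the probabilistic attack relation of \cite[Section 5]{SSV17}, which makes (A1)--(A3) immediate. The earlier computation of the fixed point goes through successive case distinctions and ends with the attacker $\bigcup_{g\in G}(g\setminus t)$. Since $X\in G$, this set is just $X\setminus t$, and it settles all cases at once. Finally, our proof needs no intermediate semantics and no translation of models. The imported completeness theorem is replaced by Lemma~\ref{lem:mono} and one induction.

\section{Conclusion and Future Work}\label{sec:end}

The logic of grounded belief is \ABBS{} together with U. The system \ABBS{} alone is complete up to modal depth one and incomplete from depth two on. The proof also shows that every \ABBSU{}-consistent set can be satisfied over the same worlds, evidence and valuation, with only the attack relation and the point of evaluation varying.

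Like the construction in \cite{SSV17}, ours uses the discrete topology. A language that also has an interior modality can distinguish discrete spaces from others, so the construction does not carry over to it unchanged. We have not investigated whether a similar ranking shortens completeness proofs for such languages.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{pro:basic}]
By (A1), only $\emptyset$ could attack $X$, and (A3) excludes this. So $X\in d(\LFP_\tau)=\LFP_\tau$.

For the second claim we use a standard factorization of $d$ from argumentation theory. Let $u(T)$ be the set of opens attacked by no member of $T$, so that $d=u\circ u$. Then $d(u(\LFP_\tau))=u(d(\LFP_\tau))=u(\LFP_\tau)$. Thus $u(\LFP_\tau)$ is a fixed point of $d$, and therefore includes $\LFP_\tau$. This says that there are no attacks within $\LFP_\tau$, and (A1) gives the claim.
\end{proof}

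\begin{proof}[Proof of Proposition~\ref{pro:real}]
Condition (A1) holds because any two ranks are comparable, (A2) because $t'\subseteq t$ implies $r(t')\leq r(t)$, and (A3) because only $\emptyset$ has rank $0$.

A set $t\in G$ has no attacker, since an attacker would be a member of $G$ disjoint from $t$. Hence $G\subseteq d(T)$ for every $T$. A set $t\notin G$ is attacked by its complement: $X\setminus t$ is non-empty, so $r(t)\leq1\leq r(X\setminus t)$. No member of $G$ attacks $X\setminus t$, since it would be a subset of $t$ and would force $t\in G$. Hence $d(G)\subseteq G$. So $G$ is a fixed point of $d$ that is included in every fixed point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:sound}]
It is enough to show that all theorems of \ABBSU{} are valid. Tautologies and modus ponens are clear, and the truth clause for $\B$ directly gives M and RE. Since $X\in\LFP_\tau$, any formula true at all worlds is believed. This gives N. It also gives 4 and 5, because each of $\B\varphi$ and $\neg\B\varphi$ is true everywhere if it is true anywhere. A failure of D would yield disjoint members of $\LFP_\tau$, contrary to Proposition~\ref{pro:basic}. Finally, if $\B\psi$ is true anywhere, then $\br{\varphi\wedge\B\psi}=\br{\varphi}$, which gives U.
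\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
First, \ABBSU{} proves
\begin{equation}\label{eq:lit}
\B\theta\wedge\lambda\to\B(\theta\wedge\lambda)\qquad\text{whenever $\lambda$ has the form $\B\chi$ or $\neg\B\chi$.}
\end{equation}
For $\lambda=\B\chi$ this is U. For $\lambda=\neg\B\chi$, axiom 5 is $\lambda\to\B\lambda$, and its converse follows by contraposition from $\B\chi\to\B\B\chi$ (axiom 4) and $\B\B\chi\to\neg\B\neg\B\chi$ (axiom D). By RE we may therefore replace $\B\lambda$ with $\lambda$ in the instance $\B\theta\wedge\B\lambda\to\B(\theta\wedge\B\lambda)$ of U, which gives \eqref{eq:lit}.

Now let $\B\alpha\in\Gamma$ and $|\alpha|\subseteq|\beta|$. For each subformula $\B\chi$ of $\alpha$ or $\beta$, take whichever of $\B\chi$ and $\neg\B\chi$ belongs to $\Gamma$, and list these formulas as $\lambda_1,\dots,\lambda_n$. Then
\[ \alpha\wedge\lambda_1\wedge\dots\wedge\lambda_n\to\beta \]
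is a propositional tautology, with atoms and formulas beginning with $\B$ treated as variables. Indeed, take an assignment satisfying all the $\lambda_i$, and let $x\in X$ be its set of true atoms. The assignment satisfies $\alpha$ exactly when $x\in|\alpha|$, and $\beta$ exactly when $x\in|\beta|$.

Starting from $\B\alpha\in\Gamma$, $n$ applications of \eqref{eq:lit} give $\B(\alpha\wedge\lambda_1\wedge\dots\wedge\lambda_n)\in\Gamma$. Applying RM to the tautology, we obtain $\B\beta\in\Gamma$.
\end{proof}

\end{document}
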